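# A critical penalty growth factor for an interior-point penalty trust-region algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Sobky's interior-point penalty active-set trust-region algorithm takes damped Coleman–Li steps on a quadratic penalty function and doubles the penalty parameter $r$ when progress is small. We ask whether the factor two matters. We replace it by $\kappa>1$ and assume exact subproblem solutions and asymptotically exact Hessians. A nondegenerate minimizer with an active bound and a nonzero constraint multiplier then has an explicit critical factor $\kappa_*\in(1,\infty]$. Consider a run that has come close to the penalty path with $r$ large. It reaches accuracy $\varepsilon$ in $\Theta(\log(1/\varepsilon))$ iterations if $\kappa_*=\infty$, and in $\Theta(\log(1/\varepsilon)\log\log(1/\varepsilon))$ iterations if $\kappa<\kappa_*<\infty$. If $\kappa>\kappa_*$ and the problem is convex, it stalls until $r$ has essentially been squared, and forever if all finite bounds are active. We also give a strictly convex quadratic program in two variables whose solution is not an accumulation point of the doubling algorithm from any starting point. Scaling with the previous penalty parameter removes the threshold locally and permits $O(\log\log(1/\varepsilon))$ iterations.

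## 1. Introduction

We study the nonlinear program

$$
\begin{aligned}
\text{minimize}\quad & f(x)\\
\text{subject to}\quad & a_i(x)=0\ \ (i\in E),\qquad a_i(x)\le 0\ \ (i\in I),\qquad \alpha\le x\le\beta ,
\end{aligned}\tag{1.1}
$$

where $x\in\mathbb R^n$ and the bounds $\alpha<\beta$ may be infinite. We write $F$ for the box, $A=(a_1,\dots,a_m)^T$ for the constraint vector, and $J$ for its Jacobian.

The algorithm of El-Sobky [1] moves the constraints into a quadratic penalty function by means of the active-set matrix $W$ of [2]. It treats the bounds by the scaling of Coleman and Li [3], and it doubles the penalty parameter $r$ by a test modelled on Yuan's [4].

The scaling and the doubling interact. The scaling reads the multipliers of the bounds from the gradient of the penalty function, and doubling $r$ doubles the multiplier estimate $rWA$ inside that gradient. After each increase the scaling is therefore built from wrong multipliers, however close the iterate is to the solution. *How fast may the penalty parameter grow?*

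Let $x_*$ be a nondegenerate minimizer with an active bound and constraint multiplier $\lambda\neq0$. Let $\kappa_*$ be the smallest $t>1$ at which $\nabla f(x_*)+tJ(x_*)^T\lambda$ vanishes in a component whose bound is active, with $\kappa_*=\infty$ if there is none. For growth factor $\kappa$, exact subproblem solutions and asymptotically exact Hessians, we prove the following. Items 1, 2 and 4 concern runs that have come close to the penalty path with $r$ large (Definition 5.2).

1. If $\kappa<\kappa_*$, the run converges. When $\kappa_*=\infty$, each value of $r$ costs two or three iterations. When $\kappa_*<\infty$, it costs $\log_2\log r+O(1)$ iterations, and convergence is not even R-linear (Theorem 7.1).
2. If $\kappa>\kappa_*$ and a convexity condition holds, the run stalls until $r$ has been squared, up to a constant factor. Under a further condition on the bounds, it converges to an infeasible point that is not stationary for the constraint violation (Theorem 8.1).
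3. On a class of convex quadratic programs, $\kappa\le\kappa_*$ is necessary for any run, from any starting point, to accumulate at the solution (Theorem 9.1).
4. If the scaling uses the previous penalty parameter, every $\kappa$ works, and so does the update $r\mapsto r^\gamma$ for $1<\gamma<2$ (Theorem 10.1).
5. For solvable Gaussian linear programs with $n=2m$, the gap $\kappa_*-1$ has order $m^{-1/2}$ in probability. Doubling is thus typically above the threshold (Proposition 11.2).

For a fixed objective, quadratic convergence of Coleman–Li steps at a nondegenerate minimizer is proved in [3]. Heinkenschloss, Ulbrich and Ulbrich [5] showed that short damped steps can spoil it when strict complementarity fails. Here strict complementarity holds throughout. The method of [3] compares the damped step with a feasible Cauchy step. The algorithm of [1] has no such safeguard, and our negative results are not claims about [3].

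The closest earlier phenomenon is M. H. Wright's observation [6] that the first Newton step after a reduction of a barrier parameter may be infeasible. The idea of keeping the old parameter in the model, which we use in item 4, is due to Conn, Gould and Toint [7] for barrier functions. Gould [8] and Dussault [9] obtained superlinear convergence of penalty methods from a special first step.

Failures of other interior methods from particular starting points are given by Wächter and Biegler [10] and Leyffer [11], on nonconvex problems. Li, Fang and Lin [12] show that first-order solvers can fail when the penalty grows too fast. Recent worst-case bounds for quadratic penalty methods appear in [13,14]. To our knowledge, neither the critical factor nor the iteration counts on either side of it have appeared before.

Sections 2 and 3 describe the algorithm. Sections 4–6 contain the assumptions, definitions and lemmas. Sections 7–10 prove items 1–4. Section 11 treats examples, and Section 12 concludes.

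Norms are Euclidean. The subscript $j$ denotes a component and $k$ an iteration; we drop $k$ when no confusion can arise. For an index set $S$, $J_S$ consists of the columns of $J$ in $S$. The letter $c$ denotes positive constants, and $X\asymp Y$ means $X=O(Y)$ and $Y=O(X)$.

## 2. The scaled quadratic subproblem

Let $W(x)$ be diagonal, with $i$th entry $1$ if $i\in E$ or $a_i(x)\ge0$, and $0$ otherwise. Put

$$
\phi(x;r)=f(x)+\tfrac r2\|WA\|^2,\qquad \nu=rWA,\qquad g=\nabla\phi=\nabla f+J^T\nu .
$$

The vector $g$ determines two diagonal matrices $Z$ and $C$. For each $j$, select the bound $\alpha_j$ if $g_j\ge0$ and $\beta_j$ if $g_j<0$.

- If the selected bound is finite, $Z_{jj}^2$ is its distance from $x_j$, and $C_{jj}=|g_j|/Z_{jj}^2$.
- Otherwise $Z_{jj}=1$ and $C_{jj}=0$.

In the unscaled variable $d=Zs$, the subproblem of [1] is

$$
\text{minimize}\quad q(d)=g^Td+\tfrac12d^TBd\quad\text{subject to}\quad\|Z^{-1}d\|\le\delta,\tag{2.1}
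$$

where $B=H+C+rJ^TWJ$ and $H$ is a symmetric Hessian approximation.

## 3. The interior-point trust-region algorithm

### 3.1. Computing a step

We take $d$ to be a global solution of (2.1), which is an admissible choice in [1]. Let $\tau$ be the largest number in $(0,1]$ with $x+\tau d\in F$. Set $\theta=1$ if this point is interior. Otherwise choose any $\theta\in[\max\{\theta_0,1-\sigma\|d\|\},1)$, where $\sigma>0$ and $\theta_0\in(0,1)$ are fixed. The floor $\theta_0$, which keeps $\theta$ positive, is taken from [3]. The trial point is

$$
x^+=x+\tilde\tau d,\qquad \tilde\tau=\theta\tau .
$$

### 3.2. Testing the step

The tests use the quantities

$$
Ared=\phi(x;r)-\phi(x^+;r),\qquad Pred=-q(\tilde\tau d),\qquad h=\|ZJ^TWA\| .
$$

### 3.3. The master algorithm

**Algorithm 3.1.** Choose $\kappa>1$, $\eta_1,\alpha_1\in(0,1)$, $x_0\in\operatorname{int}F$, $r_0\ge1$ and $0<\delta_{\min}\le\delta_0\le\delta_{\max}$. For $k=0,1,\dots$:

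- *Step 1.* Compute $x^+$. While $Pred\le0$ or $Ared<\eta_1Pred$, replace $\delta_k$ by $\alpha_1\|Z^{-1}d\|$ and recompute $x^+$.
- *Step 2.* Set $x_{k+1}=x^+$ and choose $\delta_{k+1}\in[\delta_{\min},\delta_{\max}]$.
- *Step 3.* If $Pred_k<h_k\min\{h_k,\delta_k\}$, set $r_{k+1}=\kappa r_k$. Otherwise set $r_{k+1}=r_k$.

The algorithm of [1] has $\kappa=2$, $r_0=1$ and a particular rule in Step 2. Since we study limits, we omit its stopping tolerances and stop only if $g_k=0$. A *stage* is a maximal block of iterations with the same value of $r$.

## 4. General assumptions

Let $x_*$ be a KKT point of (1.1). Inequalities $a_i\le 0$ that are inactive at $x_*$ have no effect near $x_*$, so we delete them. Let $\mathcal B$ index the variables at a bound and $\mathcal N$ the others. After translating and reflecting variables, we may assume $(x_*)_j=\alpha_j=0$ for $j\in\mathcal B$. Reflection changes only the convention for $g_j=0$, on which no argument depends.

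With $\lambda$ the multiplier of $A$, put

$$
J_*=J(x_*),\qquad \mu=\nabla f(x_*)+J_*^T\lambda,\qquad H_*=\nabla^2f(x_*)+\sum_i\lambda_i\nabla^2a_i(x_*).
$$

Thus $\mu_{\mathcal N}=0$, and $\mu^T(x-x_*)\ge0$ on $F$.

**[GA1]** The Hessians of $f$ and the $a_i$ are Lipschitz near $x_*$. We have $\mathcal B\ne\emptyset$, $\lambda\ne0$, $\mu_j>0$ for $j\in\mathcal B$, and $\lambda_i>0$ for $i\in I$.

**[GA2]** The matrix $(J_*)_{\mathcal N}$ has full row rank, and $H_*$ is positive definite on $\{v: v_{\mathcal B}=0,\ J_*v=0\}$.

**[GA3]** $H_k=H_*+O(\|x_k-x_*\|)$ for $x_k$ near $x_*$.

For affine constraints, GA3 holds with the choice $H_k=\nabla^2f(x_k)$ of [1]. Some results also use the next assumption, which holds for every convex problem.

**[GA4]** $H_*$ is positive semidefinite on $\ker J_*$.

## 5. The critical factor and centered pairs

**Definition 5.1 (Critical factor).** Put

$$
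b_j=-\frac{(J_*^T\lambda)_j}{\mu_j}\ \ (j\in\mathcal B),\qquad b=\max\{0,\max_{j\in\mathcal B}b_j\},\qquad \kappa_*=1+\frac1b,\qquad \chi=(\kappa-1)b .
$$

Thus $\kappa<\kappa_*$ exactly when $\chi<1$. For $\kappa=2$ this says that $\mu_j>\frac12\partial_jf(x_*)$ for every $j\in\mathcal B$.

The Lipschitz function

$$
T(\omega)=\min\Big\{1,\ \min_{j\in\mathcal B}\frac{(\nabla f(x_*)+J_*^T\omega)_j}{\mu_j}\Big\}
$$

will describe the damping. It satisfies

$$
T((1+t)\lambda)=1-bt\qquad(t\ge0).\tag{5.1}
$$

By GA2 there is a unique pair $(u,w_*)$ with

$$
u_{\mathcal B}=0,\qquad (H_*u+J_*^Tw_*)_{\mathcal N}=0,\qquad J_*u=\lambda.\tag{5.2}
$$

The point $x_*+u/r$ is the first-order approximation of the penalty path.

**Definition 5.2 (Centered pair).** A pair $(\hat x,\hat r)$ with $\hat x\in\operatorname{int}F$ is *$K$-centered* if

$$
\|\hat x-x_*\|\le K/\hat r,\qquad \|\hat rA(\hat x)-\lambda\|\le K/\hat r,\qquad\|\hat x_{\mathcal B}\|\le K\hat r^{-5/2}.
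$$

A run *passes through* this pair if one of its stages begins at $\hat x$ with penalty parameter $\kappa\hat r$.

For large $K$ and $\hat r$, every interior point within $\hat r^{-5/2}$ of $x_*+u/\hat r$ gives a centered pair. Lemma 6.2 shows that Step 3 itself produces such pairs.

## 6. Important lemmas

Throughout, we write

$$
e=\|x-x_*\|+1/r,\qquad \bar\nu=r(A+Jd).
$$

Note that $e\le re^2$.

The first lemma describes a step whose scaling selects all the active bounds. For use in Section 10, it allows $Z$ and $C$ to be built from $\hat g=\nabla f+J^T\omega$ in place of $g$. In Algorithm 3.1, $\omega=\nu$. We put $\zeta=e+\|\omega-\lambda\|$.

**Lemma 6.1.** *Assume GA1–GA3 and fix a large $M$. Let $W(x)$ be the identity, $\delta\in[\delta_{\min},\delta_{\max}]$, $\|\omega\|\le M$, and $\hat g_j\ge1/M$ for $j\in\mathcal B$. If $e$ is small enough, the following hold with uniform constants.*

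*(a) $d=O(e)$, $\bar\nu=\lambda+O(e)$ and $\tilde\tau=T(\omega)+O(e)$. In particular $\tilde\tau\ge c$ and $1-\tilde\tau=O(\zeta)$.*

*(b) Both $x+d$ and $x^+$ equal $x_*+u/r+O(e\zeta)$. For $j\in\mathcal B$, $0<x_j^+<x_j$ and $x_j^+=O(\zeta x_j)$.*

*(c) $rA(x^+)-\lambda=(1-\tilde\tau)(\nu-\lambda)+O(re^2)$.*

*(d) $Pred\asymp\|d\|^2+\|x_{\mathcal B}\|+\|\nu-\bar\nu\|^2/r$ and $h\asymp\|\nu\|/r$.*

*(e) If $re^2$ is also small enough, the step is accepted.*

**Proof.** Let $P$ be the coordinate projector onto $\mathcal B$. By GA2, $H_*+t(J_*^TJ_*+P)$ is positive definite for large $t$. We have $r\ge1/e$, and $C_{jj}=\hat g_j/x_j\ge1/(Me)$ for $j\in\mathcal B$. Hence

$$
v^TBv\ge c\|v\|^2+\tfrac12v^TCv+\tfrac r2\|Jv\|^2\qquad\text{for all }v.\tag{6.1}
$$

For the moment let $d=-B^{-1}g$. Then

$$
\nabla f+J^T\bar\nu+(H+C)d=0,\qquad Jd-\bar\nu/r=-A.\tag{6.2}
$$

Put $w=\bar\nu-\lambda$. Taylor expansion gives $\nabla f+J^T\lambda=\mu+H_*(x-x_*)+O(e^2)$ and $A=J_*(x-x_*)+O(e^2)$. The rows of (6.2) in $\mathcal B$ read

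$$
d_j=-\frac{x_j}{\hat g_j}\big(\mu_j+O(e+\|d\|+\|w\|)\big).\tag{6.3}
$$

The other equations form a linear system for $(d_{\mathcal N},w)$ with right-hand side $O(e+\|d_{\mathcal B}\|)$. Its matrix is within $O(e)$ of

$$
\begin{pmatrix}(H_*+C)_{\mathcal{NN}}&(J_*)_{\mathcal N}^T\\ (J_*)_{\mathcal N}&0\end{pmatrix}.
$$

Since $C_{\mathcal{NN}}$ is bounded and positive semidefinite, GA2 and compactness give a uniformly bounded inverse. Thus $\|d\|+\|w\|=O(e)(1+\|d\|+\|w\|)$, so $d,w=O(e)$. By (6.3), $\|Z^{-1}d\|^2=O(e)<\delta_{\min}^2$. Therefore $d$ is the unique solution of (2.1).

A step of length $O(e)$ can meet only the active bounds, and $\theta=1-O(e)$. So (6.3) gives (a). Since $\hat g=\mu+O(\zeta)$, it also gives the claims about $x_j^+$ in (b), and $(x+d)_{\mathcal B}=O(e\zeta)$.

Moreover $C_{\mathcal{NN}}=O(\zeta)$. By (6.2), the vector $y=x+d-x_*$ therefore satisfies

$$
(H_*y+J_*^Tw)_{\mathcal N}=O(e\zeta),\qquad J_*y=\lambda/r+O(e^2).
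$$

Comparison with (5.2) gives $y=u/r+O(e\zeta)$. As $(1-\tilde\tau)d=O(e\zeta)$, part (b) follows. Part (c) follows from $rA(x^+)=(1-\tilde\tau)\nu+\tilde\tau\bar\nu+O(r\|d\|^2)$.

For (d), we have

$$
Pred=(\tilde\tau-\tfrac12\tilde\tau^2)\,d^TBd,\qquad r\|Jd\|^2=\|\nu-\bar\nu\|^2/r,\qquad \sum_{j\in\mathcal B}C_{jj}d_j^2\asymp\|x_{\mathcal B}\|,
$$

the last by (6.3). With (6.1) these give the estimate of $Pred$. The estimate of $h=\|ZJ^T\nu\|/r$ holds because $Z$ is bounded, its entries in $\mathcal N$ are bounded below, and $J_{\mathcal N}^T$ is uniformly injective.

For (e), put $p=\tilde\tau d$. Then $r(A+Jp)=\lambda+O(e+\|\nu-\bar\nu\|)$. Expand $f$ and $A$ to second order in the bound $\phi(x^+;r)\le f(x^+)+\frac r2\|A(x^+)\|^2$. Using GA3 and $p^TCp\ge0$, we obtain

$$
Pred-Ared\le O\big(\|d\|^2(e+\|\nu-\bar\nu\|+r\|d\|^2)\big).
$$

Since $\|d\|^2\|\nu-\bar\nu\|\le\sqrt r\|d\|\,(\|d\|^2+\|\nu-\bar\nu\|^2/r)$, part (d) bounds the right-hand side by $O(\sqrt r\,e+re^2)\,Pred$. ∎

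The next lemma identifies when the penalty parameter is increased.

**Lemma 6.2.** *Assume the hypotheses of Lemma 6.1, with $\omega=\nu$ and $e$ small enough.*

*(a) If the step is accepted and $r$ is increased, then $\nu-\lambda=O(r^{-1/2})$ and $(x^+,r)$ is $K_0$-centered, for a uniform constant $K_0$.*

*(b) If $e\le r^{-9/10}$, $\|\nu-\lambda\|\le r^{-2/5}$ and $\|x_{\mathcal B}\|\le r^{-7/4}$, then $r$ is increased at this iteration or the next.*

**Proof.** (a) We have $Pred<h^2=O(r^{-2})$. Lemma 6.1(d) gives

$$
d=O(1/r),\qquad x_{\mathcal B}=O(r^{-2}),\qquad \nu-\bar\nu=O(r^{-1/2}).
$$

So $\zeta=O(e+r^{-1/2})$ is small. Lemma 6.1(b) gives $e=O(1/r)+O(e\zeta)$, whence $e=O(1/r)$ and $\zeta=O(r^{-1/2})$. Lemma 6.1(b) and (c) now give the three inequalities of Definition 5.2.

(b) The step is accepted by Lemma 6.1(e). Suppose $r$ is kept. The new point satisfies

$$
x^+=x_*+u/r+O(r^{-13/10}),\qquad rA(x^+)=\lambda+O(r^{-4/5}),\qquad x^+_{\mathcal B}=O(r^{-43/20}).
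$$

Lemma 6.1 applies there, and the next step is accepted. By part (b) of that lemma its direction $d$ is $O(r^{-13/10})$. By part (d), its predicted reduction is $o(r^{-2})$, whereas $h\asymp1/r$. So $r$ is increased. ∎

We now consider a scaling that fails to select an active bound. Call $S\subset\{1,\dots,n\}$ a *release set* if $(J_*)_S$ has full row rank and some $v\in\ker J_*$ supported in $S$ has $\mu^Tv<0$. By GA1 and GA2, $\mathcal N\cup\{j\}$ is a release set for every $j\in\mathcal B$.

**Lemma 6.3.** *Assume GA1–GA4 and let $S$ be a release set. There is $c_1>0$ with the following property. Let $W(x)$ be the identity and $\delta\in[\delta_{\min},\delta_{\max}]$. Suppose that $g_j<0$ for $j\in S\cap\mathcal B$ and that $C_{jj}\le\Gamma$ for $j\in S$, where $\Gamma\ge1$ and $\Gamma e\le c_1$. Then every solution $d$ of (2.1) satisfies*

$$
\mu^Td\le-c_1/\Gamma,\qquad Pred\ge\tfrac12\tilde\tau r\|A\|^2 .
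$$

**Proof.** Near $x_*$ the matrix $Z$ is bounded, so all feasible $d$ are $O(1)$. For such $d$ put $y=A+Jd$ and $\bar q(d)=q(d)+\frac r2\|A\|^2$. Since $\nabla f=\mu-J^T\lambda+O(e)$,

$$
\bar q(d)=\mu^Td-\lambda^Ty+\tfrac r2\|y\|^2+\tfrac12d^T(H+C)d+O(e).\tag{6.4}
$$

The distance from $d$ to $\ker J_*$ is $O(\|Jd\|+e)$. So GA3 and GA4 give $d^THd\ge-O(\|Jd\|+e)$. Completing squares and using $1/r\le e$, we get

$$
\bar q(d)\ge\mu^Td-O(e),\qquad d^TBd\ge-O(e).\tag{6.5}
$$

Take $v$ from the definition of a release set, and let $\xi=\xi_0/\Gamma$ with $\xi_0>0$ a small constant. There is a vector $d'=\xi v+O(e)$, supported in $S$, with $A+Jd'=0$. No active bound is selected in $S$, so the entries of $Z$ in $S$ are bounded below, and $d'$ is feasible for (2.1). By (6.4),

$$
\bar q(d')\le\xi\mu^Tv+O(\Gamma\xi^2+\Gamma e^2+e)\le-c/\Gamma+O(e).
$$

A solution $d$ has $\bar q(d)\le\bar q(d')$. For small $c_1$, the first claim now follows from (6.5). The second follows from

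$$
Pred=-\tilde\tau q(d)+\tfrac12\tilde\tau(1-\tilde\tau)d^TBd\ge\tilde\tau\big(\tfrac r2\|A\|^2+c/\Gamma-O(e)\big).\qquad∎
$$

## 7. Convergence when $\kappa<\kappa_*$

Below the threshold, the amount by which the step length falls short of one is squared at each iteration, to leading order. It returns to $\chi$ at every increase of $r$.

**Theorem 7.1.** *Assume GA1–GA3 and $\kappa<\kappa_*$, and fix $K$. Suppose a run passes through a $K$-centered pair with $\hat r$ large enough. Then no later step is rejected, $r_k\to\infty$ and $x_k\to x_*$. In each later stage, with parameter $r$, the step lengths are*

$$
\tilde\tau_i=1-\chi^{2^i}+O(r^{-9/10}),\qquad i=0,1,\dots\tag{7.1}
$$

*Let $N(\varepsilon)$ be the first $k$ with $\|x_k-x_*\|\le\varepsilon$, and let $L=\log_\kappa(1/\varepsilon)$.*

*(a) If $\kappa_*=\infty$, each such stage has two or three iterations, and $N(\varepsilon)\asymp L$ as $\varepsilon\to0$.*

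*(b) If $\kappa_*<\infty$, each such stage has $i_r$, $i_r+1$ or $i_r+2$ iterations, where*

$$
i_r=\Big\lceil\log_2\frac{\log r}{2\log(1/\chi)}\Big\rceil .
$$

*Moreover $N(\varepsilon)=L\log_2L+O(L)$ as $\varepsilon\to0$.*

**Proof.** Consider the stage that begins at $\hat x$ with $r=\kappa\hat r$, and number its iterations from $i=0$. Define

$$
t_0=\kappa-1,\qquad t_{i+1}=bt_i^2,\qquad D_i=\|rA(x_i)-(1+t_i)\lambda\|+re_i^2 .
$$

Then $bt_i=\chi^{2^i}$, $0\le t_i\le t_0$ and $D_0=O(1/r)$.

Suppose $D_i$ is small. Then $W(x_i)$ is the identity by GA1, and for $j\in\mathcal B$,

$$
g_j=\mu_j(1-b_jt_i)+O(D_i)\ge\tfrac12(1-\chi)\mu_j .
$$

So Lemma 6.1 applies with an $M$ that does not depend on $K$, and the step is accepted. We may assume $K\ge K_0$. By (5.1), $1-\tilde\tau_i=bt_i+O(D_i)$. Lemma 6.1(c) then gives

$$
rA(x_{i+1})-\lambda=bt_i^2\lambda+O(D_i).
$$

Also $e_{i+1}=O(e_i)$, so $D_{i+1}=O(D_i)$ with a uniform constant.

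Put $i_r=1$ if $b=0$. In both cases $i_r=O(\log\log r)$. By induction, as long as the stage lasts and $i\le i_r+1$,

$$
e_i\le D_i\le(\log r)^{O(1)}/r\le r^{-9/10},\qquad \|(x_i)_{\mathcal B}\|\le K\hat r^{-5/2}.
$$

Since $t_{i_r}=O(r^{-1/2})$, Lemma 6.2(b) shows that the stage ends no later than iteration $i_r+1$. This also proves (7.1).

By Lemma 6.2(a), the stage can end at iteration $i$ only if $t_i=O(r^{-1/2})$. This excludes $i=0$. If $b>0$, it excludes every $i\le i_r-2$, because then $bt_i>r^{-1/4}$. The stage lengths follow. The same lemma shows that the stage ends with a $K_0$-centered pair, so the argument repeats for all later stages.

Within the stage with parameter $r$ we have $\|rA\|\ge\|\lambda\|/2$. Hence $c/r\le\|x_i-x_*\|\le r^{-9/10}$, and the stage ends within $K_0/r$ of $x_*$. So $x_k\to x_*$, and accuracy $\varepsilon$ is first reached after $L+O(1)$ stages. In case (b), the $\ell$th stage has $\log_2\ell+O(1)$ iterations. Summation completes the proof. ∎

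## 8. Stalling when $\kappa>\kappa_*$

Above the threshold, increasing $r$ reverses the sign of the gradient at an active bound. The model then ignores that bound, but the damping does not.

Let $U$ be the set of indices $j$ for which at least one of the following holds:

- $(J_*^T\lambda)_j<0$ and $\beta_j=\infty$;
- $(J_*^T\lambda)_j>0$ and $\alpha_j=-\infty$;
- both bounds on $x_j$ are infinite.

**Theorem 8.1.** *Assume GA1–GA4 and $\kappa>\kappa_*$, and fix $K$. There is $c_0>0$ such that the following holds once a run passes through a $K$-centered pair $(\hat x,\hat r)$ with $\hat r$ large enough.*

*(a) The penalty parameter eventually exceeds $c_0\hat r^2$. Until then every step is accepted, but the steps have total length $O(\hat r^{-3/2})$. In particular, $\hat rA(x_k)=\lambda+O(\hat r^{-1/2})$ throughout.*

*(b) If $U$ is a release set, these estimates hold forever and $r_k\to\infty$. The iterates converge to an infeasible point that is not stationary for $\|WA\|^2$ on $F$.*

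*The hypothesis of (b) holds if every finite bound is active at $x_*$. It also holds if $F=\{x\ge0\}$ and $\partial_jf(x_*)>0$ for all $j\in\mathcal N$.*

**Proof.** We argue by induction on $k$, with the hypothesis $\|x_k-\hat x\|\le\hat r^{-5/4}$. Put $t=r_k/\hat r\ge\kappa$. The hypothesis implies that $e=O(1/\hat r)$, that $W$ is the identity, and that

$$
\hat rA=\lambda+O(\hat r^{-1/4}),\qquad g=\nabla f(x_*)+tJ_*^T\lambda+O(t\hat r^{-1/4}).\tag{8.1}
$$

Choose $j_0\in\mathcal B$ with $b_{j_0}=b$. For $t\ge\kappa$ we have $(1-(t-1)b)/t\le(1-\chi)/\kappa<0$. Hence $g_{j_0}<0$.

Let $t\le c_0\hat r$ with $c_0$ small. Lemma 6.3 applies with $S=\mathcal N\cup\{j_0\}$ and $\Gamma=O(t)$. It gives

$$
\mu^Td\le-1/\hat r,\qquad Pred\ge c\,\tilde\tau\,t/\hat r.\tag{8.2}
$$

Each step therefore lowers $\mu^T(x-x_*)$ by at least $\tilde\tau/\hat r$. This function is nonnegative on $F$. Summing over the steps taken since $\hat x$, including the current trial step, gives

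$$
\sum\tilde\tau\le\hat r\,\mu^T(\hat x-x_*)=O(\hat r^{-3/2}).\tag{8.3}
$$

As $d=O(1)$, their total length is $O(\hat r^{-3/2})$. For $p=\tilde\tau d$, Taylor expansion and (8.2) give

$$
Pred-Ared\le O\big(\|p\|^2(1+r\|A+Jp\|+r\|p\|^2)\big)=O(t\tilde\tau^2)=O(\hat r^{-1/2})\,Pred .
$$

So the step is accepted, and the induction closes.

Suppose that $r_k$ became constant while these estimates held. Then (8.3) would give $\tilde\tau_k\to0$, hence $Pred_k\to0$, while $h_k\ge c/\hat r$. Step 3 would increase $r_k$, a contradiction. This proves (a).

For (b), (8.1) gives a constant $\bar t$ such that, for $t\ge\bar t$, we have $C_{jj}=0$ on $U$ and $g_j<0$ on $U\cap\mathcal B$. Lemma 6.3 with $S=U$ and $\Gamma=1$ then gives (8.2) for all $t\ge\bar t$. The preceding argument therefore applies for all $k$.

By (8.3) the iterates converge, and at the limit $WA=A\ne0$. There $J_{\mathcal N}^TA\ne0$, and the variables in $\mathcal N$ are interior. So the limit is not stationary for the violation.

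In both special cases, $U$ contains the release set $\mathcal N\cup\{j_0\}$. ∎

The analysis of unbounded $r_k$ in [1] uses $\tilde\tau_k\to1$ in the proofs of its Lemmas 5.1, 5.3 and 7.1. This limit fails in Theorem 8.1(b), and by (7.1) it fails even for the convergent runs of Theorem 7.1(b).

## 9. Global outcomes

For a class of quadratic programs, we can dispense with any hypothesis on the starting point.

**Theorem 9.1.** *Let $f$ be a convex quadratic or linear function, let $H_k=\nabla^2f$, and let all constraints other than the bounds be affine equalities. Assume GA1, GA2 and $\partial_jf(x_*)>0$ for $j\in\mathcal B$. Consider a run from any $x_0$ and $r_0$ that has $x_*$ as an accumulation point. Suppose that every finite bound is active at $x_*$, or else that $\{\nu_k\}$ is bounded.*

*Then $\kappa\le\kappa_*$ and $x_k\to x_*$. If $\kappa<\kappa_*$, the conclusions of Theorem 7.1 hold from some stage onward.*

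**Proof.** Here $Ared=Pred+\frac12\tilde\tau^2d^TCd$ and $Pred\ge-\tilde\tau q(d)>0$. So every first trial step is accepted. Under either alternative, for $x_k$ near $x_*$, the entries $C_{jj}$ are uniformly bounded for $j\in\mathcal N$ and for those $j\in\mathcal B$ with $g_j<0$.

*(i) Estimates near $x_*$.* The optimality conditions of (2.1) are

$$
\nabla f+J^T\bar\nu+(H+C+\rho Z^{-2})d=0,\qquad\rho\ge0,\qquad\rho(\|Z^{-1}d\|-\delta)=0.\tag{9.1}
$$

Choose $v$ supported in $\mathcal N$ with $Jv=-A$ and $v=O(\|A\|)$. Multiply the first equation by $d-v$. Since $(d-v)^TJ^T\bar\nu=\|\bar\nu\|^2/r\ge0$ and $d=O(1)$, we obtain $\rho(\delta^2-O(\|A\|))\le O(1)$. Thus $\rho=O(1)$.

The rows in $\mathcal N$ now give

$$
\bar\nu-\lambda=O(\|x-x_*\|+\|d\|).\tag{9.2}
$$

A row $j\in\mathcal B$ with $g_j>0$ gives $(g_j+\rho)d_j=O(x_j)$. Since $\theta\ge\theta_0$,

$$
\tilde\tau\ge c\min\{1,\min_{j\in\mathcal B}g_j\}.\tag{9.3}
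$$

Finally, (9.1) implies $-q(d)\ge\frac12d^TBd$, so

$$
Pred\ge\tilde\tau\|\nu-\bar\nu\|^2/(2r).\tag{9.4}
$$

*(ii) $r_k\to\infty$.* Otherwise $r_k$ is eventually constant. Then $\phi(x_k;r)$ decreases to $\phi(x_*;r)$, and $Pred_k\to0$. Along a subsequence tending to $x_*$ we have $g\to\nabla f(x_*)$, so $\tilde\tau\ge c$ by (9.3). Also $g_{\mathcal N}\to-J_{\mathcal N}^T\lambda\ne0$, and $B_{\mathcal{NN}}$ is bounded. A short step along $-g_{\mathcal N}$ then shows that $q(d)\le-c$. This contradicts $Pred_k\to0$.

*(iii) $x_k\to x_*$.* Near $x_*$, the vector $tv$ is feasible for (2.1) for $0\le t\le1$. Hence, for a constant $M>\|\lambda\|$,

$$
\phi(x+d;r)\le f(x)+\min_{0\le t\le1}\big\{tM\|A\|+\tfrac r2(1-t)^2\|A\|^2\big\}=\Lambda_r(x)-\frac{M^2}{2r},
$$

where

$$
\Lambda_r=f+M\|A\|+\frac{\max\{M-r\|A\|,0\}^2}{2r}.
$$

Up to a constant, $\Lambda_r$ is $f$ plus a Huber function of $\|A\|$, so it is convex. It is nonincreasing in $r$, and $\Lambda_r-M^2/(2r)\le\phi(\cdot\,;r)$. Thus $\Lambda_r(x+d)\le\Lambda_r(x)$. By convexity, $\Lambda_{r_{k+1}}(x_{k+1})\le\Lambda_{r_k}(x_k)$ whenever $x_k$ is near $x_*$.

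By GA1 and GA2, the convex function $f+M\|A\|$ has the unique minimizer $x_*$ on $F$. Its level sets in $F$ therefore shrink to $x_*$. It is bounded above by $\Lambda_r$, and $\Lambda_{r_k}(x_k)\to f(x_*)$ along a subsequence. It follows that the whole sequence converges to $x_*$.

*(iv) The signs cannot be reversed.* For $j\in\mathcal B$ put $\ell_j(\nu)=-(J^T\nu)_j/\partial_jf(x_*)$, so that

$$
g_j=\partial_jf(x_*)(1-\ell_j(\nu))+o(1).
$$

We claim that $\limsup_k\ell_j(\nu_k)\le1$. Suppose instead that $\ell_j(\nu_k)\ge1+2\gamma$ for some $\gamma>0$ and arbitrarily large $k$, and fix such a $k$.

As long as $\ell_j(\nu_i)\ge1+\gamma$ for $i=k,k+1,\dots$, Lemma 6.3 applies with $S=\mathcal N\cup\{j\}$ and a fixed $\Gamma$. As in (8.3), the corresponding $\tilde\tau_i$ sum to at most a quantity $s=O(\|x_k-x_*\|)$. We also have

$$
A_{i+1}=(1-\tilde\tau_i)A_i+\tilde\tau_i\bar\nu_i/r_i,\tag{9.5}
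$$

with $\bar\nu_i$ bounded by (9.2). Since $r_i\ge r_k$, for large $k$ this gives

$$
\ell_j(\nu_{i+1})\ge\ell_j(r_kA_{i+1})\ge(1-s)(1+2\gamma)-O(s)\ge1+\gamma .
$$

By induction, $\ell_j(A_i)\ge1/r_k$ for all $i\ge k$. This contradicts $A_i\to0$.

*(v) The iterations that increase $r$.* Suppose $\tilde\tau_k\to0$ along a subsequence of these iterations. By (9.3), $\liminf\max_j\ell_j(\nu_k)\ge1$ along it. By (9.5), $\liminf\max_j\ell_j(\nu_{k+1})\ge\kappa$, contrary to (iv).

Hence $\tilde\tau_k\ge c$ at all iterations that increase $r$. Along them, $d_k\to0$ by (iii), and $\bar\nu_k\to\lambda$ by (9.2). Combining (9.4) with $Pred<h^2=O(\|\nu\|^2/r^2)$ gives $\|\nu_k-\bar\nu_k\|=o(\|\nu_k\|)$. Therefore $\nu_k\to\lambda$ and $\nu_{k+1}\to\kappa\lambda$.

By (iv), $\kappa\ell_j(\lambda)\le1$ for all $j\in\mathcal B$. Since $\ell_j(\lambda)=b_j/(1+b_j)$ and $1+b_j=\partial_jf(x_*)/\mu_j>0$, this means $\kappa\le\kappa_*$. Lemma 6.2(a) shows that every sufficiently late increase produces a $K_0$-centered pair. So Theorem 7.1 applies when $\kappa<\kappa_*$. ∎

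## 10. Removing the threshold

The *lagged algorithm* is Algorithm 3.1 with two changes. First, in the spirit of [7], $Z_k$ and $C_k$ are built from $\nabla\phi(x_k;r_{k-1})$, while all other terms of (2.1) use $r_k$. This affects only the first iteration of each stage. Second, for a fixed $\gamma\in(1,2)$, Step 3 may replace a large parameter $\hat r$ by any $r\in[\kappa\hat r,\hat r^\gamma]$.

**Theorem 10.1.** *Assume GA1–GA3, and fix $K$ and any $\kappa>1$. Suppose a stage of the lagged algorithm begins at $\hat x$ with previous parameter $\hat r$, where $(\hat x,\hat r)$ is $K$-centered and $\hat r$ is large enough. Then $x_k\to x_*$, and this and every later stage has at most*

$$
2+\Big\lceil\log_2\frac{\gamma}{2-\gamma}\Big\rceil
$$

*iterations. With the update $r=\hat r^\gamma$, we have $N(\varepsilon)=O(\log\log(1/\varepsilon))$.*

**Proof.** Put $a=(2-\gamma)/\gamma\in(0,1)$, and number the iterations of the stage from $0$. At iteration $0$ we have $\omega=\hat rA(\hat x)$. Hence

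$$
e,\zeta=O(1/\hat r),\qquad \nu=(r/\hat r)(\lambda+o(1)),\qquad re^2=O(r/\hat r^2)=O(r^{-a}).
$$

By Lemma 6.1 the step is accepted. Since $r/\hat r\ge\kappa$, part (d) gives $Pred\ge c\|\nu\|^2/r>h^2$, so $r$ is kept. Parts (b) and (c) give

$$
e_1=O(1/r),\qquad \nu_1-\lambda=O(r^{-a}),\qquad\|(x_1)_{\mathcal B}\|=O(\hat r^{-7/2})=o(r^{-7/4}).
$$

From now on $\omega=\nu$. Over any bounded number of further iterations, Lemma 6.1 shows that the steps are accepted, that $e_i=O(1/r)$, and that

$$
\|\nu_{i+1}-\lambda\|=O(\|\nu_i-\lambda\|^2+1/r).
$$

If the stage reaches $i=\lceil\log_2(1/a)\rceil$, then $\nu_i-\lambda=O(r^{-1/2})$. By Lemma 6.2, the stage ends by iteration $i+1$ with a $K_0$-centered pair. The argument then repeats. With $r=\hat r^\gamma$, the error after $\ell$ stages is at most $K_0\hat r^{-\gamma^\ell}$. ∎

For example, $\gamma=4/3$ requires at most three iterations per stage.

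## 11. Examples

The threshold already appears when a point is projected onto a half-line.

**Example 11.1.** For $a>1$, consider

$$
\text{minimize }\tfrac12(y+a)^2+\tfrac12z^2\quad\text{subject to}\quad y+z=1,\quad y\ge0 .
$$

The solution is $(0,1)$, with $\lambda=-1$, $\mu=(a-1,0)$ and $\kappa_*=a$. Take $\kappa=2$ and $H_k=\nabla^2f$, as in [1].

- For $a=3$, the step lengths in each late stage of a convergent run approach $\frac12,\frac34,\frac{15}{16},\dots$
- For $1<a<2$, Theorem 9.1 shows that *every run, from every starting point, stays at a positive distance from the solution.*

The same example shows that the exponent two in Theorem 8.1(a) is sharp. Keep $1<a<2$ and add the inactive bound $z\le2$. Suppose the iterate is still within $\hat r^{-5/4}$ of $\hat x$ when $r$ first reaches $\hat r^2$, and write $r=s\hat r^2$ with $1\le s<2$. Then $C=\operatorname{diag}(0,(s+o(1))\hat r)$, and the Newton equations (6.2) give

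$$
\hat r\,d=\Big(1-\frac{a-1}s,\ \frac{a-1}s\Big)+o(1),\qquad \bar\nu=-a+o(1).
$$

This step lies inside the trust region and moves away from the bound $y\ge0$. It is taken in full, and it reduces the violation to $O(\hat r^{-2})$. So the stall ends.

The next result shows that a small critical factor is typical for random linear programs.

**Proposition 11.2.** *Let $1\le m<n$. Consider $\min\{p^Tx: Qx=w,\ x\ge0\}$, where $Q\in\mathbb R^{m\times n}$, $p$ and $w$ have independent standard Gaussian entries. Condition on the existence of an optimal solution. Let $Y=\|\xi\|/|\xi_0|$, with $(\xi_0,\xi)$ standard Gaussian in $\mathbb R^{1+m}$. Then*

$$
\Pr(\kappa_*>\kappa)=\mathbb E\Big(1-\frac{\arctan\kappa Y-\arctan Y}{\pi}\Big)^{n-m}.\tag{11.1}
$$

*If $m\to\infty$ and $(n-m)/\sqrt m\to\infty$, then for each $t>0$,*

$$
\Pr\Big(\kappa_*>1+\frac{t\sqrt m}{n-m}\Big)\to\mathbb E\exp(-t|\xi_0|/\pi).
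$$

*If moreover $n/m^{3/2}\to\infty$, then $U$ is a release set with probability tending to one.*

**Proof.** Almost surely the solution is a unique nondegenerate vertex, and GA1–GA4 hold with $H_k=0$. By symmetry we may condition on $\mathcal N=\{1,\dots,m\}$. Put $y=Q_{\mathcal N}^{-T}p_{\mathcal N}=-\lambda$. The conditioning event is

$$
Q_{\mathcal N}^{-1}w>0,\qquad p_j-Q_j^Ty>0\quad(j>m).
$$

We use the sign symmetry familiar from probabilistic linear programming (see [15]). For $j\le m$, changing the sign of $(Q_j,p_j)$ preserves $y$ and changes one sign of $Q_{\mathcal N}^{-1}w$. Given $y$, the event therefore has probability $2^{-m}2^{-(n-m)}$. So conditioning does not change the law of $y$, and given $y$ the nonbasic columns remain independent.

By rotation invariance, $\|y\|$ is distributed as $\|p_{\mathcal N}\|$ times the norm of one column of the inverse of an independent Gaussian matrix. That norm is the reciprocal of the distance from one row to the span of the others. Hence $\|y\|$ has the law of $Y$, and we identify the two.

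We have $\kappa_*>\kappa$ exactly when $p_j-\kappa Q_j^Ty>0$ for all $j>m$. Given $y$, the pair $(p_j,Q_j^Ty/Y)$ is a planar Gaussian conditioned on the half-plane with normal $(1,-Y)$. The angle between this normal and $(1,-\kappa Y)$ is

$$
\arctan\kappa Y-\arctan Y=\arctan\frac{(\kappa-1)Y}{1+\kappa Y^2}.
$$

This gives (11.1). Since $Y/\sqrt m\to1/|\xi_0|$ in probability, the limit follows by bounded convergence.

Given $y$, each $j>m$ belongs to $U$ with probability $\pi^{-1}\arctan(1/Y)$. If $n/m^{3/2}\to\infty$, then $|U|\ge m+1$ with probability tending to one. Almost surely any $m+1$ of the vectors $(Q_j,p_j)$ are linearly independent. Then $Q_U$ has full row rank, and some $v$ supported in $U$ satisfies $Qv=0$ and $\mu^Tv=p^Tv=-1$. ∎

## 12. Concluding remarks

When a Coleman–Li scaling is built from the gradient of a quadratic penalty function and steps are damped without a safeguard, the growth factor of the penalty parameter can decide whether the method converges. Under our assumptions, the dividing value $\kappa_*$ depends only on first derivatives and multipliers at the solution. A finite $\kappa_*$ rules out linear convergence even for smaller factors. Delaying the new parameter in the scaling by one iteration removes both effects locally.

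We have not settled the boundary case $\kappa=\kappa_*$, the general behavior after a stall ends, or the effect of inexact subproblem solutions. We also do not claim global convergence of the lagged algorithm.
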